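\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\BPP}{\mathsf{BPP}}
\newcommand{\BQP}{\mathsf{BQP}}
\newcommand{\QMA}{\mathsf{QMA}}
\newcommand{\T}{\intercal}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\poly}{poly}

\title{For Well-Conditioned Succinct Plants, Near-Optimal $H_\infty$ Synthesis Takes Quantum Polynomial Time but the Optimal Value Is QMA-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Evaluating the optimal LQR cost of an exponentially large, well-conditioned sparse system described by lookup circuits is known to be $\BQP$-complete. We ask whether a quantum computer can produce the controller itself, and we study this question for output-feedback $H_\infty$ control. Our plants are in the standard normalized form and may be unstable. They are well conditioned: their norms, and the constants in the usual stabilizability and detectability assumptions, are polylogarithmic in the state dimension $n$. We prove that estimating the optimal $H_\infty$ performance to inverse-polylogarithmic accuracy is $\QMA$-complete. The usual search over the performance level $\gamma$ is therefore intractable for quantum computers unless $\BQP=\QMA$. Nevertheless, a quantum circuit that block-encodes a stabilizing controller within additive $\eps$ of the optimum can be constructed in time $\poly(\log n,1/\eps)$. The proof gives a formula for this controller in which $\gamma$ is replaced by a matrix and no norm is ever computed. If the numbers of actuators and sensors are polylogarithmic, a quantum algorithm prints, in the same time, a classical controller of order $\poly(\log n,1/\eps)$ with the same guarantee. This allows exponentially many disturbances and regulated outputs, and it also holds for the LQG objective. Printing any stabilizing controller is $\BQP$-hard, even with one actuator and one sensor.
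\end{abstract}

\section{Introduction}
\label{sec:intro}
The purpose of optimal control is to produce a controller, and the optimal cost reports how well that controller performs. In robust control the two are normally computed together, because the design equations contain the performance level as a parameter.

In this work, we compare the computational complexity of the two tasks for succinctly specified systems.

Consider the real plant
\begin{equation}\label{eq:plant}
 \dot x=Ax+B_1w+B_2u,\qquad
 z=\begin{bmatrix}C_1x\\u\end{bmatrix},\qquad
 y=C_2x+v,
\end{equation}
with state $x\in\mathbb R^n$, control $u\in\mathbb R^p$, measurement $y\in\mathbb R^m$, disturbance $(w,v)$, and regulated output $z$. A \emph{controller} $K$ is a real linear system of any finite order,
\[
 \begin{bmatrix}\dot x_K\\u\end{bmatrix}
 =\mathcal K\begin{bmatrix}x_K\\y\end{bmatrix},
 \qquad
 \mathcal K=\begin{bmatrix}A_K&B_K\\C_K&D_K\end{bmatrix}.
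\]
We call $\mathcal K$ its \emph{realization matrix}. The controller is \emph{stabilizing} if the closed-loop state matrix is Hurwitz. With $T_K$ denoting the closed-loop transfer function from $(w,v)$ to $z$, the optimal $H_\infty$ value is
\[
 \gamma_\star:=\inf_{K\text{ stabilizing}}\|T_K\|_\infty .
\]
Minimizing $\|T_K\|_2^2$ instead is the linear-quadratic-Gaussian (LQG) problem.

The classical solution is due to Doyle, Glover, Khargonekar, and Francis \cite[Theorem~3]{dgkf}. Suppose that $(A,B_i)$ is stabilizable and $(C_i,A)$ is detectable for $i=1,2$. Then $\gamma>\gamma_\star$ if and only if
\begin{equation}\label{eq:dgkf}
\begin{split}
 A^\T X+XA-X(B_2B_2^\T-\gamma^{-2}B_1B_1^\T)X+C_1^\T C_1&=0,\\
 AY+YA^\T-Y(C_2^\T C_2-\gamma^{-2}C_1^\T C_1)Y+B_1B_1^\T&=0
\end{split}
\end{equation}
have stabilizing solutions $X,Y\succeq0$ such that $XY$ has spectral radius below $\gamma^2$. One locates $\gamma_\star$ by bisection and then builds a controller from $X$ and $Y$. Methods based on linear matrix inequalities optimize over $\gamma$ directly \cite{gahinet}. For normalized coprime-factor uncertainty, the optimal level is obtained from a spectral radius \cite{glover}. Formulas that involve no level are known for special plants, such as stable symmetric ones under state feedback \cite{lidstrom,bergeling}. All general methods known to us either compute a level or take one as input.

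Quantum algorithms for control have concentrated on quadratic costs. Clayton et al.\ accelerate the computation of an LQR gain, an object with at least $n$ entries \cite{clayton}. Wang et al.\ construct block encodings of Riccati solutions \cite{wang}, and Huang et al.\ estimate finite-horizon costs and selected control values \cite{huang}. Serry and Liu prove that the infinite-horizon LQR value is $\BQP$-complete for sparse matrices given by circuits of size polylogarithmic in $n$, under quantitative stabilizability and detectability promises \cite{sl}. They concentrate on a scalar because a Riccati solution is too large to read out.

These results leave two questions. The first is whether a quantum computer can deliver, in time polylogarithmic in $n$, a controller that runs on ordinary hardware. The second is whether the quantum advantage extends to worst-case design, where the disturbance is chosen adversarially from a space of exponential dimension.

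We work in the input model of \cite{sl}, and impose its promises on both the control and the filtering data. We call such plants \emph{well conditioned}. We first prove that estimating $\gamma_\star$ is $\QMA$-hard. Hence, unless $\BQP=\QMA$, no quantum Riccati solver can make the bisection in \eqref{eq:dgkf} efficient. Our main result is that near-optimal synthesis is efficient anyway. For every well-conditioned succinct plant, we construct in time $\poly(\log n,1/\eps)$ a block encoding of a stabilizing controller with $\|T_K\|_\infty\le\gamma_\star+\eps$. When $p$ and $m$ are polylogarithmic, a quantum algorithm converts this design into an explicit classical controller of polynomial order. The construction also places the value problem in $\QMA$. Finally, we prove that printing any stabilizing controller is $\BQP$-hard. Thus, for these plants, synthesis is strictly easier than evaluation unless $\BQP=\QMA$, and explicit synthesis is classically intractable unless $\BPP=\BQP$.

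The proof uses several established tools. These are the Youla parametrization \cite{zdg}, the compressions in Arveson's distance formula \cite{arveson}, the band extension of Dym and Gohberg \cite{dym}, and the passage from time-varying to time-invariant controllers \cite{feintuch,shamma}. We take the quantum LQR solver from \cite{sl,wang} and the clock construction from \cite{sl}. The new step is to replace $\gamma^2$ by a matrix $W$. The design problem weighted by $W$ is always strictly feasible, and $\|W\|$ exceeds $\gamma_\star^2$ by at most a small amount, yet $W$ is built without evaluating any norm. It is a regularized form of the supremum in Olson's spectral order \cite{olson}.

\section{Preliminaries and Notation}
\label{sec:prelim}
\subsection{Matrices and Transfer Functions}
We write $\|\cdot\|$ for the Euclidean and operator norms, $S^\dagger$ for the conjugate transpose, and $S^+$ for the Moore--Penrose inverse. The set of proper, stable, real rational matrices is $RH_\infty$. We regard its members as functions of
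\[
 \zeta=\frac{1-s}{1+s},\qquad 1+\zeta=\frac2{1+s}.
\]
The closed right half-plane together with $s=\infty$ corresponds to the closed unit disk, and $s=\infty$ corresponds to $\zeta=-1$. Each $G\in RH_\infty$ has an expansion $G=\sum_{k\ge0}G_{(k)}\zeta^k$ with real coefficients, and $\|G\|_\infty=\max_{|\zeta|=1}\|G(\zeta)\|$.

For a horizon $N$, let $[G]$ be the block lower-triangular Toeplitz matrix with blocks $G_{(i-j)}$, $0\le j\le i<N$. Then
\begin{equation}\label{eq:toeplitz}
 [GG']=[G][G'],\qquad \|[G]\|\le\|G\|_\infty .
\end{equation}

\subsection{Promise Problems and Block Encodings}
The classes $\BPP$, $\BQP$, and $\QMA$ consist of promise problems. In $\QMA$, a polynomial-time quantum verifier receives a quantum witness. An inverse-polynomial gap between completeness and soundness suffices \cite{ksv}.

A \emph{block encoding} with normalization $\alpha$ is a quantum circuit whose unitary has a designated upper-left block $\widehat S/\alpha$. We call $\widehat S$ the \emph{represented matrix}. The circuit encodes $S$ with error $\eta$ if $\|\widehat S-S\|\le\eta$. Hadamard tests estimate the real part of any entry of $\widehat S$ to accuracy $\eta$, with failure probability $\beta$, in $O(\alpha^2\eta^{-2}\log(1/\beta))$ runs.

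\subsection{The Youla Parametrization}
\label{sec:youla}
Let $X,Y\succeq0$ be the stabilizing solutions of the LQG equations, obtained by setting $\gamma^{-2}=0$ in \eqref{eq:dgkf}. Put
\[
 F=B_2^\T X,\qquad L=YC_2^\T,\qquad A_F=A-B_2F,\qquad A_L=A-LC_2 .
\]
Write
\[
 R_F=(sI-A_F)^{-1}=(1+\zeta)\Phi_F,\qquad
 \Phi_F=\bigl((1-\zeta)I-(1+\zeta)A_F\bigr)^{-1},
\]
and define $R_L,\Phi_L$ in the same way. For $Q\in RH_\infty$ of size $p\times m$, let $K(Q)$ be the controller
\begin{equation}\label{eq:observer}
 \dot\xi=A\xi+B_2u+Lr,\qquad r=y-C_2\xi,\qquad u=-F\xi+Qr .
\end{equation}
We use the following standard facts \cite[Chapters~12 and~14]{zdg}. With a stable realization of $Q$, the controller $K(Q)$ is stabilizing. Every stabilizing controller has the transfer function of some $K(Q)$. The closed-loop transfer function is
\[
 T(Q)=T_0+T_1QT_2,
\]
where
\begin{align*}
 T_1&=\begin{bmatrix}C_1\\-F\end{bmatrix}R_FB_2+\begin{bmatrix}0\\I\end{bmatrix},\qquad
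 T_2=C_2R_L\begin{bmatrix}B_1&-L\end{bmatrix}+\begin{bmatrix}0&I\end{bmatrix},\\
 T_0&=\begin{bmatrix}C_1\\-F\end{bmatrix}R_F\begin{bmatrix}B_1&0\end{bmatrix}
      +T_1FR_L\begin{bmatrix}B_1&-L\end{bmatrix}.
\end{align*}
The choice $Q=0$ is LQG-optimal, and every strictly proper $Q$ satisfies
\begin{equation}\label{eq:h2}
 \|T(Q)\|_2^2=\|T_0\|_2^2+\|Q\|_2^2 .
\end{equation}

We also need a description of $K(Q)$ by matrices whose sizes do not involve $n$. Define
\[
 \Theta=\begin{bmatrix}C_2\\-F\end{bmatrix}\Phi_F\begin{bmatrix}L&B_2\end{bmatrix},
 \qquad \Upsilon=I+(1+\zeta)\Theta .
\]
Equation \eqref{eq:observer} gives $\xi=R_F(L+B_2Q)r$. Expressing $y$ and $u$ in terms of $r$, we obtain
\begin{equation}\label{eq:coprime}
 K(Q)=\Psi_2\Psi_1^{-1},\qquad
 \begin{bmatrix}\Psi_1\\\Psi_2\end{bmatrix}=\Upsilon\begin{bmatrix}I\\Q\end{bmatrix}.
\end{equation}
Since $A_F-LC_2+B_2F=A_L$, the matrix inversion lemma gives
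\begin{equation}\label{eq:upsinv}
 \Upsilon^{-1}=I-\begin{bmatrix}C_2\\-F\end{bmatrix}R_L\begin{bmatrix}L&B_2\end{bmatrix}.
\end{equation}

\section{Problem Formulation}
\label{sec:problems}
We adopt the succinct sparse-matrix model of \cite[Section~III]{sl}. A matrix is specified by its dimensions and two Boolean circuits. Given a row index and a slot number, the first returns the position and dyadic value of the corresponding nonzero entry, or reports an unused slot. The second does the same for columns.

\begin{definition}[Well-conditioned succinct plant]\label{def:plant}
Fix an integer $D\ge1$. Let $n=2^\ell$ and $h=(\ell+3)^D$. A \emph{well-conditioned succinct plant} consists of lookup circuits for $A,B_1,B_2,C_1,C_2$ in \eqref{eq:plant}, with the following promises.
\begin{enumerate}
\item Each matrix has dimensions at most $n$, norm at most $h$, and at most $h$ nonzero entries per row and column. Each circuit description and entry word has at most $h$ bits.
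\item There exist real gains $F_1,F_2,L_1,L_2$ of norm at most $h$ such that, for $i=1,2$ and $t\ge0$,
\[
 \max\bigl\{\|e^{(A-B_iF_i)t}\|,\ \|e^{(A-L_iC_i)t}\|\bigr\}\le he^{-t/h}.
\]
\end{enumerate}
\end{definition}

The gains are not supplied. The second promise is a quantitative form of the assumptions of \cite{dgkf}. The definition says that both $(A,B_2,C_1)$ and $(A^\T,C_2^\T,B_1^\T)$, with identity control weights, satisfy the data and control promises of the succinct LQR problem in \cite{sl}.

Throughout, $1/\eps$ is a positive integer. A quantity is \emph{polynomial} if it has a known bound $(h/\eps)^{O(1)}$. For fixed $D$, this means $\poly(\log n,1/\eps)$.

\begin{definition}[SHV]
An input to the \emph{succinct $H_\infty$ value problem} is a well-conditioned succinct plant and rationals $0\le a_0<a_1$ of at most $h$ bits, with $a_1-a_0\ge1/h$. Given that one of the following holds, the task is to decide which:
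\[
 \textsc{no}:\ \gamma_\star\le a_0,\qquad \textsc{yes}:\ \gamma_\star\ge a_1 .
\]
\end{definition}

A controller is \emph{explicit} if all entries of its realization matrix are listed as rational numbers.

\begin{definition}[SHS]
An input to the \emph{succinct $H_\infty$ synthesis problem} is a well-conditioned succinct plant with $p,m\le h$, together with $1/\eps$ in unary. The task is to output an explicit stabilizing controller with $\|T_K\|_\infty\le\gamma_\star+\eps$.
\end{definition}

The benchmark $\gamma_\star$ ranges over controllers of every order. SHS permits $B_1=C_1=I_n$, in which case every state is disturbed and penalized.

\section{Hardness Results}
\label{sec:hardness}
\begin{theorem}[Hardness of stabilization]\label{thm:bqp}
Let $D$ be a sufficiently large constant. For every problem in $\BQP$, a classical polynomial-time map sends each promised instance to a well-conditioned succinct plant with $p=m=1$ and the following property. For every stabilizing controller,
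\[
 \det\begin{bmatrix}-A_K&-B_K\\C_K&D_K\end{bmatrix}
\]
is negative on yes-instances and positive on no-instances.
\end{theorem}

\begin{theorem}[Hardness of the value]\label{thm:qma}
For every sufficiently large constant $D$, SHV is $\QMA$-hard under Karp reductions. This holds for plants with $B_1=B_2=C_1=C_2=I$, and also for plants with $p=m=1$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:bqp}}
\subsubsection{Construction of the Plant}
By \cite[Lemma~1]{sl}, we may assume that the deciding circuit $O$ consists of real orthogonal gates on at most three qubits, with entries in $\{0,\pm1/2,\pm1\}$. On a basis input $\psi$, its acceptance probability $p_{\rm acc}$ is at least $3/5$ on yes-instances and at most $2/5$ on no-instances. Let $\Pi_{\rm acc}$ be the acceptance projector, and write $O^\T(2\Pi_{\rm acc}-I)O=O_d\cdots O_1$ as a product of such gates. Then
\[
 a:=\psi^\T O_d\cdots O_1\psi=2p_{\rm acc}-1
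\]
satisfies $|a|\ge1/5$, and it is positive exactly on yes-instances.

We attach a scalar integrator $x_*$ to the clock system of \cite[Section~IV]{sl}:
\[
 \dot x_0=-x_0+\psi u,\qquad
 \dot x_k=-x_k+O_kx_{k-1}\quad(1\le k\le d),\qquad
 \dot x_*=\psi^\T x_d .
\]
These equations define $A$ and $B_2$. Add decoupled states with eigenvalue $-1$ until $n=2^\ell$, with $\ell$ at least $d$ and at least the number of qubits. Set $C_2x=x_*$ and $B_1=C_1=I$. The matrices have bounded norm and sparsity. Their lookup circuits store the gate list and have size $\ell^{O(1)}$, with an absolute exponent.

\subsubsection{Verification of the Promises}
The state matrix $A_{\rm c}$ of $(x_0,\dots,x_d)$ satisfies $\|e^{A_{\rm c}t}\|\le e^{-\mu t}$ with $\mu=2/(d+2)^2$ \cite[Section~IV]{sl}. A block-triangular matrix with diagonal blocks $A_{\rm c}$ and $-1$, and with coupling of norm $b$, therefore generates a semigroup bounded by $(1+bt)e^{-\mu t}$.

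For $L_2=C_2^\T$, the matrix $A-L_2C_2$ has this form, apart from the padding. For stabilizability, set
\[
 \sigma=x_*+\sum_{k=0}^d\psi^\T O_d\cdots O_{k+1}x_k .
\]
Its derivative telescopes to $\dot\sigma=au$. The feedback $u=-\sigma/a$ has gain at most $5\sqrt{d+2}$. In the coordinates $(x_0,\dots,x_d,\sigma)$, the closed loop again has the triangular form above, and the coordinate change has condition number $O(d)$. Finally, take $F_1=L_1=A+I$. All promises hold for a sufficiently large absolute constant $D$.

\subsubsection{Reading the Answer From a Controller}
The transfer function from $u$ to $y$ is $P(s)=a/(s(s+1)^{d+1})$, and $\det(sI-A)=s(s+1)^{n-1}$. Put
\[
 d_K(s)=\det(sI-A_K),\qquad
 n_K(s)=d_K(s)K(s)=\det\begin{bmatrix}sI-A_K&-B_K\\C_K&D_K\end{bmatrix}.
\]
The closed-loop characteristic polynomial is
\[
 \det(sI-A)\,d_K\,(1-PK)=s(s+1)^{n-1}d_K(s)-a(s+1)^{n-d-2}n_K(s).
\]
A real monic Hurwitz polynomial has a positive constant term. Hence $a\,n_K(0)<0$ for every stabilizing controller. \qed

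\subsection{Proof of Theorem~\ref{thm:qma}}
Estimating the ground energy of a real $2$-local Hamiltonian to inverse-polynomial accuracy is $\QMA$-hard \cite{biamonte}. Negate, scale, and shift such a Hamiltonian, round its coefficients to dyadic numbers, and add idle qubits. This gives a succinct real symmetric matrix $H$ with $I\preceq H\preceq2I$, for which deciding $\lambda:=\lambda_{\max}(H)$ with promise gap $1/\ell$ is $\QMA$-hard. Its sparsity and description length are $\ell^{O(1)}$, with an absolute exponent.

First take $A=H$ and $B_i=C_i=I$. The gains $F_i=L_i=H+I$ satisfy Definition~\ref{def:plant}. For $\gamma>1$ and $\beta=1-\gamma^{-2}$, both equations in \eqref{eq:dgkf} have the stabilizing solution
\[
 \beta^{-1}\bigl(H+(H^2+\beta I)^{1/2}\bigr)\succ0 .
\]
Its largest eigenvalue is the positive root of $\beta t^2-2\lambda t-1$. This root is below $\gamma$ exactly when $\gamma^2-2\lambda\gamma-2>0$. Therefore
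\begin{equation}\label{eq:hardvalue}
 \gamma_\star=\lambda+\sqrt{\lambda^2+2}.
\end{equation}

For $p=m=1$, take $A=H-3I$, $B_1=C_1=I$, $B_2=0$, and $C_2=0$. Zero gains satisfy the promises. Here $T_K=(sI-A)^{-1}\oplus K$, so $\gamma_\star=1/(3-\lambda)$.

In both families, $\gamma_\star$ is a function of $\lambda$ with derivative at least $1/4$ on $[1,2]$. Rational approximations to the images of the two thresholds give an SHV instance with the same answer. \qed

\section{Quantum Synthesis and Membership}
\label{sec:synthesis}
We now show that a near-optimal controller can be found without estimating $\gamma_\star$.

\begin{theorem}[Synthesis]\label{thm:synthesis}
Fix $D$, and let a well-conditioned succinct plant and $\eps$ be given.
\begin{enumerate}
\item[(a)] A deterministic classical algorithm outputs, in polynomial time, a block encoding with polynomial normalization. Its represented matrix is the realization matrix of a stabilizing controller with $\|T_K\|_\infty\le\gamma_\star+\eps$.
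\item[(b)] If $p,m\le h$, a polynomial-time quantum algorithm outputs, with probability at least $1-2^{-\ell-1}$, an explicit stabilizing controller of polynomial order with $\|T_K\|_\infty\le\gamma_\star+\eps$. It can instead output one whose LQG cost $\|T_K\|_2^2$ is within $\eps^2$ of the minimum.
\end{enumerate}
\end{theorem}

\begin{theorem}[Membership for SHV]\label{thm:member}
For every fixed $D$, SHV belongs to $\QMA$.
\end{theorem}

The proofs use two lemmas, which are proved in the appendices.

\begin{lemma}[Uniform bounds]\label{lem:bounds}
For a well-conditioned succinct plant, $T_1$ has a left inverse $T_1^\flat\in RH_\infty$ and $T_2$ has a right inverse $T_2^\flat\in RH_\infty$. There is an absolute integer $c$ such that, with $\kappa=h^c$, we have $\|F\|,\|L\|\le\kappa$ and
\[
 \sum_{k\ge0}(1+k)\|G_{(k)}\|\le\kappa
 \quad\text{for }
 G\in\{\Phi_F,\Phi_L,T_0,T_1,T_2,T_1^\flat,T_2^\flat,\Theta,\Upsilon^{-1}\}.
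\]
\end{lemma}

Call a real matrix determined by the input \emph{accessible} if a deterministic classical algorithm, given $\eta\in(0,1]$, outputs a block encoding of it with error $\eta$ in time $(h/(\eps\eta))^{O(1)}$. The normalization must be polynomial and independent of $\eta$. For an indexed family of matrices, one algorithm and one bound must serve all indices.

\begin{lemma}[Accessible matrices]\label{lem:access}
For a well-conditioned succinct plant, the plant matrices, $X$, and $Y$ are accessible. Each of the following operations preserves accessibility:
\begin{enumerate}
\item transposition, products of two matrices, sums and block arrangements of polynomially many matrices, extraction of a block, and tensoring with an explicit matrix of polynomial size and norm;
\item $S\mapsto S^+$, given an inverse-polynomial lower bound on the nonzero singular values of $S$;
\item $S\mapsto\varphi(S^\T S)$, for an explicit continuous piecewise-linear $\varphi:\mathbb R\to[0,1]$ with polynomial slopes.
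\end{enumerate}
\end{lemma}

Each operation can raise the degree of the polynomial bounds. We may therefore nest them only a bounded number of times, and the construction below has this form.

\subsection{Proof of Theorem~\ref{thm:synthesis}(a)}
Set
\[
 N=(28\kappa^5/\eps)^2,\qquad \delta=\eps^2/48,\qquad J=\kappa^2/\delta .
\]
Both $N$ and $J$ are polynomial integers. Toeplitz matrices have horizon $N$.

\subsubsection{The Part of the Closed Loop That Feedback Cannot Change}
By \eqref{eq:toeplitz} and Lemma~\ref{lem:bounds}, $[T_1]$ has a left inverse and $[T_2]$ has a right inverse, each of norm at most $\kappa$. Thus $[T_1]$ is injective, $[T_2]$ is surjective, and
\begin{equation}\label{eq:pinv}
 \|[T_1]^+\|\le\kappa,\qquad \|[T_2]^+\|\le\kappa .
\end{equation}
For $0\le k\le N$, let $E_k$ be the projector onto the blocks numbered $k,\dots,N-1$, in whichever signal space is required. In particular, $E_0=I$ and $E_N=0$. A matrix $\mathcal Q$ is block lower triangular exactly when it maps $\ran E_k$ into $\ran E_k$ for every $k$.

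Let $U_k$ be the orthogonal projector onto $(\ran[T_1]E_k)^\perp$. Let $V_k$ be the orthogonal projector onto $\ker((I-E_k)[T_2])$. Then
\begin{equation}\label{eq:nested}
 U_0\preceq\dots\preceq U_N=I,\qquad I=V_0\succeq\dots\succeq V_N .
\end{equation}
The range of $V_k$ consists of the disturbances that are not observed before step $k$. The range of $U_k$ consists of the output directions that controls applied from step $k$ onward cannot affect.

\begin{lemma}\label{lem:nest}
A real matrix $Z$ equals $[T_1]\mathcal Q[T_2]$ for some block lower-triangular $\mathcal Q$ if and only if $U_kZV_k=0$ for $0\le k\le N$. In that case $\mathcal Q=[T_1]^+Z[T_2]^+$.
\end{lemma}
\begin{proof}
Since $[T_2]$ is surjective, $\ran([T_2]V_k)=\ran E_k$. Since $[T_1]$ is injective, $\ker(U_k[T_1])=\ran E_k$. Hence $U_k[T_1]\mathcal Q[T_2]V_k=0$ exactly when $\mathcal Q$ maps $\ran E_k$ into $\ran E_k$.

It remains to show that the conditions force $Z$ to factor. For $k=0$ they give $\ran Z\subseteq\ran[T_1]$. For $k=N$ they give $\ker[T_2]\subseteq\ker Z$. Thus $Z=[T_1]\mathcal Q[T_2]$ with $\mathcal Q=[T_1]^+Z[T_2]^+$.
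\end{proof}

Define
\[
 \Gamma_k=U_k[T_0]V_k,\qquad g=\max_{0\le k\le N}\|\Gamma_k\| .
\]
For every $Q\in RH_\infty$, Lemma~\ref{lem:nest} gives $\Gamma_k=U_k[T(Q)]V_k$. Consequently,
\begin{equation}\label{eq:lower}
 g\le\gamma_\star\le\|T_0\|_\infty\le\kappa .
\end{equation}
The number $g$ is used only in the analysis.

\subsubsection{A Matrix-Valued Performance Level}
We need a matrix that dominates every $\Gamma_k^\T\Gamma_k$ and has norm close to $g^2$. The choice $g^2I$ requires knowing $g$. The sum $\sum_k\Gamma_k^\T\Gamma_k$ can be too large by a factor of $N+1$. We instead cut each term into thin spectral layers, add the terms within each layer, and cap each of these sums separately.

For $0\le j<J$, let $\varphi_j(t)=\min\{1,\max\{0,t/\delta-j\}\}$. With $\tau=1/J$, define
\begin{equation}\label{eq:W}
 S_j=\sum_{k=0}^N\varphi_j(\Gamma_k^\T\Gamma_k),\qquad
 W=\delta I+\delta(1+\tau)\sum_{j=0}^{J-1}S_j(S_j+\tau I)^{-1}.
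\end{equation}

\begin{lemma}\label{lem:W}
We have $W\succeq\Gamma_k^\T\Gamma_k+\delta I$ for every $k$, and $\|W\|\le g^2+3\delta$.
\end{lemma}
\begin{proof}
Fix $k$ and put $P_j=\varphi_j(\Gamma_k^\T\Gamma_k)$. Then $0\preceq P_j\preceq I$ and $P_j\preceq S_j$. Inversion reverses the order of positive definite matrices, so
\[
 S_j(S_j+\tau I)^{-1}=I-\tau(S_j+\tau I)^{-1}
 \succeq P_j(P_j+\tau I)^{-1}\succeq\frac{P_j}{1+\tau}.
\]
We have $\delta\sum_j\varphi_j(t)=t$ on $[0,\kappa^2]$. By \eqref{eq:lower}, this interval contains the spectrum of $\Gamma_k^\T\Gamma_k$. Summing over $j$ proves the first claim.

If $j\delta\ge g^2$, then $S_j=0$. At most $J_0=\lceil g^2/\delta\rceil\le J$ terms of the sum in $W$ are therefore nonzero, and each has norm at most one. Hence
\[
 \|W\|\le\delta+\delta J_0+\delta\tau J_0\le g^2+3\delta. \qedhere
\]
\end{proof}

\subsubsection{Solving the Weighted Problem}
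We next find a matrix $M$ with $U_kMV_k=\Gamma_k$ for all $k$ and $M^\T M\preceq W$. Set
\[
 \Lambda=\begin{bmatrix}W&[T_0]^\T\\ {[T_0]}&I\end{bmatrix},\qquad
 \Pi_k=V_k\oplus U_k,\qquad \Pi_k'=V_k\oplus U_{k-1}\quad(k\ge1).
\]
The matrix $\Lambda$ may be indefinite, but it is positive definite on each $\ran\Pi_k$. Indeed, for $a\in\ran V_k$ and $b\in\ran U_k$, Lemma~\ref{lem:W} gives
\begin{equation}\label{eq:clique}
\begin{split}
 \begin{bmatrix}a\\b\end{bmatrix}^\T\Lambda\begin{bmatrix}a\\b\end{bmatrix}
 &=a^\T(W-\Gamma_k^\T\Gamma_k)a+\|b+\Gamma_ka\|^2\\
 &\ge\delta\|a\|^2+\|b+\Gamma_ka\|^2
 \ge\frac{\delta}{3\kappa^2}\bigl(\|a\|^2+\|b\|^2\bigr).
\end{split}
\end{equation}
The last step uses $\|b\|^2\le2\|b+\Gamma_ka\|^2+2\kappa^2\|a\|^2$. The bound also holds on $\ran\Pi_k'\subseteq\ran\Pi_k$. Define
\begin{equation}\label{eq:Omega}
 \Omega=\sum_{k=0}^N(\Pi_k\Lambda\Pi_k)^+-\sum_{k=1}^N(\Pi_k'\Lambda\Pi_k')^+ .
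\end{equation}
The next lemma is the maximum-entropy band extension \cite{dym}, in the form used for Gaussian graphical models \cite{lauritzen}. We include its proof.

\begin{lemma}\label{lem:band}
The matrix $\Omega$ is positive definite, and $\Pi_k\Omega^{-1}\Pi_k=\Pi_k\Lambda\Pi_k$ for every $k$.
\end{lemma}
\begin{proof}
By \eqref{eq:nested}, the projectors $\Pi_k$ commute. Choose an orthonormal basis in which $\Pi_k$ selects a set of coordinates $\mathcal C_k$. These sets cover all coordinates. The union $\mathcal C_0\cup\dots\cup\mathcal C_{k-1}$ corresponds to $I\oplus U_{k-1}$. Its intersection with $\mathcal C_k$ is therefore $\mathcal C_k':=\mathcal C_{k-1}\cap\mathcal C_k$, which corresponds to $\Pi_k'$.

Let $f_k$ and $f_k'$ be the centered Gaussian densities whose covariances are the principal submatrices of $\Lambda$ on $\mathcal C_k$ and $\mathcal C_k'$. They exist by \eqref{eq:clique}. Draw the coordinates in $\mathcal C_0$ from $f_0$. For $k=1,\dots,N$, draw the new coordinates $\mathcal C_k\setminus\mathcal C_k'$ from the conditional density $f_k/f_k'$.

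Since $f_k'$ is a marginal of both $f_{k-1}$ and $f_k$, induction shows that the marginal on $\mathcal C_k$ is $f_k$. The joint probability density is $f_0\prod_{k\ge1}f_k/f_k'$, which is proportional to $\exp(-x^\T\Omega x/2)$. Thus $\Omega\succ0$, and the covariance $\Omega^{-1}$ has the stated principal submatrices.
\end{proof}

Since $V_0=I$ and $U_N=I$, the lemma fixes both diagonal blocks of $\Omega^{-1}$. We can therefore define $M$ by
\begin{equation}\label{eq:M}
 \Omega^{-1}=\begin{bmatrix}W&M^\T\\M&I\end{bmatrix}.
\end{equation}
The lemma also gives $U_kMV_k=\Gamma_k$ for every $k$. Taking a Schur complement gives $M^\T M\preceq W$, so
\[
 \|M\|\le\sqrt{g^2+3\delta}\le g+\eps/4\le2\kappa .
\]
Apply Lemma~\ref{lem:nest} to $M-[T_0]$. The matrix
\begin{equation}\label{eq:calQ}
 \mathcal Q=[T_1]^+(M-[T_0])[T_2]^+
\end{equation}
is block lower triangular, and $M=[T_0]+[T_1]\mathcal Q[T_2]$. By \eqref{eq:pinv}, $\|\mathcal Q\|\le3\kappa^3$. This bound does not depend on $N$.

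\subsubsection{Passing to a Time-Invariant Controller}
Average the block diagonals of $\mathcal Q$ to obtain the real matrix polynomial
\begin{equation}\label{eq:Q}
 Q(\zeta)=\frac1N\sum_{0\le j\le i<N}\mathcal Q_{ij}\,\zeta^{i-j}.
\end{equation}
Fix $|\zeta|=1$, and consider the isometry $e=N^{-1/2}(1,\zeta^{-1},\dots,\zeta^{-(N-1)})^\T\otimes I$, with the size of $I$ determined by context. Then $Q(\zeta)=e^\dagger\mathcal Qe$, so $\|Q\|_\infty\le3\kappa^3$.

For $G\in\{T_0,T_1,T_2\}$, block $i$ of $eG(\zeta)-[G]e$ is $N^{-1/2}\zeta^{-i}\sum_{k>i}G_{(k)}\zeta^k$. Similarly, block $j$ of $G(\zeta)e^\dagger-e^\dagger[G]$ is $N^{-1/2}\zeta^{j}\sum_{k\ge N-j}G_{(k)}\zeta^k$. Summing the norms of the blocks bounds both differences by
\[
 N^{-1/2}\sum_kk\|G_{(k)}\|\le\kappa/\sqrt N .
\]
Substituting these estimates in $e^\dagger Me=e^\dagger[T_0]e+e^\dagger[T_1]\mathcal Q[T_2]e$ yields
\[
 \|T(Q)(\zeta)-e^\dagger Me\|
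 \le\frac{\kappa+2\kappa^2\|\mathcal Q\|}{\sqrt N}
 \le\frac{7\kappa^5}{\sqrt N}=\frac\eps4 .
\]
Together with \eqref{eq:lower} and the bound on $\|M\|$, this proves
\begin{equation}\label{eq:sandwich}
 g\le\gamma_\star\le\|T(Q)\|_\infty\le g+\eps/2 .
\end{equation}

\subsubsection{Realization and Tolerance to Errors}
Realize the powers of $\zeta$ by the filter chain
\begin{equation}\label{eq:chain}
 r_0=r,\qquad \dot\chi_k=-\chi_k+2r_{k-1},\qquad r_k=\chi_k-r_{k-1}\qquad(1\le k<N).
\end{equation}
The transfer function from $r$ to $r_k$ is $\zeta^kI$. Each $r_k$ equals $(-1)^kr$ plus a signed sum of states. The state matrix $A_0$ of the chain is triangular, with diagonal entries $-1$ and norm at most $2N$.

To bound its resolvent, set $r=0$ and add a forcing $f$ to the $j$th differential equation. Then $r_k=0$ for $k<j$, $r_k=\zeta^{k-j}f/(1+s)$ for $k\ge j$, and $\chi_k=r_k+r_{k-1}$. Hence $\|(sI-A_0)^{-1}\|\le2N$ for $\Re s\ge0$.

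Let $\mathcal K$ be the realization matrix of \eqref{eq:observer} with $Qr=\sum_kQ_{(k)}r_k$. In the coordinates $(x,\chi,x-\xi)$, the closed-loop state matrix is block upper triangular. Its diagonal blocks are $A_F,A_0,A_L$, and its other blocks have polynomial norm. By Lemma~\ref{lem:bounds}, the closed-loop resolvent has a polynomial bound $\varrho$ on $\Re s\ge0$.

A perturbation of the state matrix of norm $t\le1/(2\varrho)$ leaves it Hurwitz and changes the resolvent by at most $2\varrho^2t$ on this half-plane. All four closed-loop matrices are affine in $\mathcal K$, with polynomial norms and Lipschitz constants. There is consequently an inverse-polynomial $\eta_0$ with the following property: every real $\widehat{\mathcal K}$ with $\|\widehat{\mathcal K}-\mathcal K\|\le\eta_0$ is stabilizing, and its closed-loop norm is at most $\|T(Q)\|_\infty+\eps/2\le\gamma_\star+\eps$.

\subsubsection{Construction of the Circuit}
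We show that $\mathcal K$ is accessible by applying Lemma~\ref{lem:access} in six stages.
\begin{enumerate}
\item The matrices $F,L,A_F,A_L$ are accessible. The matrix $[\Phi_F]$ is the inverse of the block bidiagonal matrix $[(1-\zeta)I-(1+\zeta)A_F]$ and has norm at most $\kappa$. The same applies to $[\Phi_L]$. Sums and products then give $[T_0],[T_1],[T_2]$.
\item The matrices $Z_1=[T_1]E_k$ and $Z_2=(I-E_k)[T_2]$ have nonzero singular values at least $1/\kappa$. This gives $U_k=I-Z_1Z_1^+$, $V_k=I-Z_2^+Z_2$, and $\Gamma_k$.
\item Formula \eqref{eq:W} gives $W$, because each $\varphi_j$ has slope at most $1/\delta$ and $S_j+\tau I\succeq\tau I$.
\item Formula \eqref{eq:Omega} gives $\Omega$. The required singular-value bounds are \eqref{eq:clique}.
\item The positive definite matrix \eqref{eq:M} has norm at most $\|W\|+1\le\kappa^2+2$. Hence $\Omega^{-1}$ and $M$ are accessible.
\item Equations \eqref{eq:pinv}, \eqref{eq:calQ}, and \eqref{eq:Q} give $\mathcal Q$ and the coefficients $Q_{(k)}$. Sums and products then give $\mathcal K$.
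\end{enumerate}
All indices range over sets of polynomial size, and the nesting depth is an absolute constant. Construct a block encoding of $\mathcal K$ with error $\eta_0$. Averaging it with the complex-conjugate circuit makes the represented matrix real without increasing the error. This proves part~(a). \qed

\subsection{Proof of Theorem~\ref{thm:synthesis}(b)}
\subsubsection{Reading Out a Small Controller}
For the $H_\infty$ objective, take $Q$ from \eqref{eq:Q}. For the LQG objective, take $Q=0$. Set $\eta=\eps/(202\kappa^9)$ and $N'=2\kappa/\eta$. By Lemma~\ref{lem:bounds},
\[
 \sum_{k\ge N'}\|\Theta_{(k)}\|\le\kappa/N'=\eta/2 .
\]
The first $N'$ coefficients of $\Theta$ are blocks of $[\Theta]$ at horizon $N'$, which is accessible as in the first stage above. Since $p,m\le h$, these coefficients and those of $Q$ have polynomially many entries in total. Estimate them by Hadamard tests. With probability at least $1-2^{-\ell-1}$, polynomial time suffices to obtain matrix polynomials with rational coefficients such that
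\[
 \|\widehat\Theta-\Theta\|_\infty\le\eta,\qquad \|\widehat Q-Q\|_\infty\le\eta .
\]
In the LQG case, set $\widehat Q=0$. This estimation is the only use of a quantum computer.

Compute the matrix polynomial
\[
 \widehat\Psi=\begin{bmatrix}\widehat\Psi_1\\\widehat\Psi_2\end{bmatrix}
 =\bigl(I+(1+\zeta)\widehat\Theta\bigr)\begin{bmatrix}I\\\widehat Q\end{bmatrix}.
\]
It has degree below $N+N'$, and $\widehat\Psi_1(-1)=I$. Realize it by a chain \eqref{eq:chain} of that length. In terms of the chain state $\chi$, its two outputs are $r+G_1\chi$ and $G_0r+G_2\chi$, for explicit matrices $G_0,G_1,G_2$. The algorithm outputs this chain, closed by
\[
 r=y-G_1\chi,\qquad u=G_0r+G_2\chi .
\]
The controller is explicit, has order at most $m(N+N')$, and has transfer function $\widehat\Psi_2\widehat\Psi_1^{-1}$.

\subsubsection{Stability and Performance}
We have
\begin{equation}\label{eq:Xi}
 \Upsilon^{-1}\widehat\Psi=\begin{bmatrix}I+\Xi_1\\\widehat Q+\Xi_2\end{bmatrix},\qquad
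 \begin{bmatrix}\Xi_1\\\Xi_2\end{bmatrix}
 :=(1+\zeta)\Upsilon^{-1}(\widehat\Theta-\Theta)\begin{bmatrix}I\\\widehat Q\end{bmatrix}.
\end{equation}
Since $1+\|\widehat Q\|_\infty\le5\kappa^3$, on the closed disk we have
\[
 \|\Xi_i(\zeta)\|\le5\kappa^4\eta\,|1+\zeta|\le1/2 .
\]

Suppose that $(x,\chi)$ satisfies the closed-loop eigenvalue equation for some $s$ with $\Re s\ge0$, and let $y,u,r$ be the corresponding signals. The controller equations give $(y,u)=\widehat\Psi r$. The plant equations give $y=C_2x$ and $x=R_L(Ly+B_2u)$. By \eqref{eq:upsinv}, the first block of $\Upsilon^{-1}(y,u)$ is then zero. Equation \eqref{eq:Xi} gives $(I+\Xi_1)r=0$, so $r=0$. It follows that $\chi$, $y$, $u$, and $x$ all vanish. The closed loop is therefore Hurwitz.

By \eqref{eq:coprime} and \eqref{eq:Xi}, the controller has the transfer function of $K(Q')$, where
\[
 Q'=(\widehat Q+\Xi_2)(I+\Xi_1)^{-1}\in RH_\infty .
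\]
From $Q'-\widehat Q=(\Xi_2-\widehat Q\Xi_1)(I+\Xi_1)^{-1}$, we obtain
\[
 \|Q'(\zeta)-\widehat Q(\zeta)\|\le50\kappa^7\eta\,|1+\zeta| .
\]
In the $H_\infty$ case, $\|T(Q')-T(Q)\|_\infty\le101\kappa^9\eta=\eps/2$, and \eqref{eq:sandwich} gives the claim. In the LQG case, $Q'$ is strictly proper. Since $\|2/(1+s)\|_2=\sqrt2$, we have $\|Q'\|_2\le50\sqrt2\,\kappa^7\eta\le\eps$, and \eqref{eq:h2} gives the claim. \qed

\subsection{Proof of Theorem~\ref{thm:member}}
Take $\eps=1/h\le a_1-a_0$. The matrix $\Gamma=\Gamma_0\oplus\dots\oplus\Gamma_N$ is accessible and has norm $g$. By \eqref{eq:sandwich}, $g\le a_0$ on no-instances and $g\ge a_0+\eps/2$ on yes-instances.

Construct a block encoding of $\Gamma$ with error $\eps/8$, normalization $\alpha$, and represented matrix $\widehat\Gamma$. The verifier checks that the witness lies in the designated input subspace, applies the circuit, and accepts if the result lies in the designated output subspace. The maximum acceptance probability is $\|\widehat\Gamma\|^2/\alpha^2$. It is at most $(a_0+\eps/8)^2/\alpha^2$ on no-instances and at least $(a_0+3\eps/8)^2/\alpha^2$ on yes-instances. The gap is at least $\eps^2/(8\alpha^2)$, which is inverse polynomial. \qed

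\section{Completeness Results}
\label{sec:complete}
\begin{corollary}\label{cor:complete}
For every sufficiently large fixed $D$, the following hold.
\begin{enumerate}
\item SHV is $\QMA$-complete, and it remains so under the restriction $p,m\le h$.
\item SHS is solvable in quantum polynomial time with bounded error.
\item SHS is solvable in classical randomized polynomial time with bounded error if and only if the promise classes $\BPP$ and $\BQP$ coincide.
\end{enumerate}
\end{corollary}
\begin{proof}
The first two statements follow from Theorems~\ref{thm:qma}, \ref{thm:synthesis}, and~\ref{thm:member}. By Theorem~\ref{thm:bqp}, a classical algorithm for SHS followed by one determinant computation decides any problem in $\BQP$.

Conversely, suppose that $\BPP=\BQP$. Testing a grid of thresholds then estimates the acceptance probability of a quantum circuit to inverse-polynomial accuracy in classical randomized polynomial time. The algorithm of Theorem~\ref{thm:synthesis}(b) uses a quantum computer only for such estimates.
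\end{proof}

\section{Discussion}
\label{sec:discussion}
\subsection{An Unconditional Separation in the Query Model}
If the lookup circuits are treated as oracles, the gap between synthesis and evaluation needs no complexity assumption. In \eqref{eq:hardvalue}, take either $H=I$ or $H=I+e_je_j^\T$ for an unknown index $j$. The optimal values are $1+\sqrt3$ and $2+\sqrt6$. Estimating $\gamma_\star$ to within $1/2$ thus solves unstructured search and needs $\Omega(\sqrt n)$ quantum queries \cite{bbbv}. The circuit in Theorem~\ref{thm:synthesis}(a) uses the lookups only as subroutines, and it calls them $\poly(\log n,1/\eps)$ times.

\subsection{Why the Value Is Not Needed}
Suppose that, in some orthonormal coordinates, the plant is a direct sum of subplants. The value $\gamma_\star$ is the largest of their optimal values, so evaluating it requires finding the worst subplant. A scalar level carries this global information into the design of every part of the controller.

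The formulas \eqref{eq:W}--\eqref{eq:Q} respect direct sums, and the bounds used to derive \eqref{eq:sandwich} pass to each summand. The controller $K(Q)$ is therefore within $\eps/2$ of optimal for every subplant separately, although the decomposition is never found. Lemma~\ref{lem:W} provides a substitute for this local choice of level when no decomposition exists and the matrices $\Gamma_k^\T\Gamma_k$ do not commute.

\subsection{Scope of the Results}
The polynomial bounds have large degrees, so the theorems do not give a practical design procedure. For unrestricted $p$ and $m$, the controller is delivered as a quantum circuit. An explicit list of entries would already need $pm$ numbers for $D_K$. The results concern the normalized plant \eqref{eq:plant} under Definition~\ref{def:plant}. They do not cover singular problems, structured uncertainty, or constraints on the structure of the controller.

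\section{Conclusion}
For well-conditioned succinct plants, the optimal $H_\infty$ value is $\QMA$-complete, while a block encoding of a near-optimal controller can be constructed in polynomial time. With polylogarithmically many actuators and sensors, a quantum computer can print a near-optimal classical controller. A classical polynomial-time algorithm cannot print even a stabilizing one on all such plants unless $\BPP=\BQP$. It remains to reduce the degrees of the polynomial bounds, and to determine which other worst-case design problems admit a matrix-valued performance level.

\appendix
\section{Proof of Lemma~\ref{lem:bounds}}
The solutions of the two LQG equations satisfy $\|X\|,\|Y\|\le h^6$ \cite[Lemma~2]{sl}. Hence $\|F\|,\|L\|\le h^7$. Integrating the decay promise bounds the resolvents of $A-L_1C_1$ and $A-B_1F_1$ by $h^2$ on $\Re s\ge0$.

We next bound the resolvent of $A_F$. The Riccati equation can be written as
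\[
 A_F^\T X+XA_F=-C_1^\T C_1-F^\T F .
\]
Let $\Re s\ge0$ and $f=(sI-A_F)x$. Since $X\succeq0$,
\[
 \|C_1x\|^2+\|Fx\|^2\le2\Re(x^\dagger Xf)\le2h^6\|x\|\|f\| .
\]
Moreover, $(sI-A+L_1C_1)x=f-B_2Fx+L_1C_1x$. Therefore
\[
 \|x\|\le h^2\|f\|+2h^6\sqrt{\|x\|\|f\|}
 \le h^2\|f\|+\tfrac12\|x\|+2h^{12}\|f\| .
\]
Thus $\|R_F\|\le6h^{12}$ on $\Re s\ge0$. The transposed data give the same bound for $R_L$.

Define
\[
 T_1^\flat=\begin{bmatrix}0&I\end{bmatrix}+F(sI-A+L_1C_1)^{-1}\begin{bmatrix}L_1&B_2\end{bmatrix}.
\]
For an input $b$, put $x=R_FB_2b$ and $u=b-Fx$. Then $T_1b=(C_1x,u)$ and $(sI-A+L_1C_1)x=L_1C_1x+B_2u$. Hence $T_1^\flat T_1b=u+Fx=b$. The function $T_2^\T$ is the counterpart of $T_1$ for the transposed data, so the same construction gives $T_2^\flat$.

Let $A'$ be any of $A_F$, $A_L$, $A-L_1C_1$, and $A-B_1F_1$. The identity
\[
 \bigl((1-\zeta)I-(1+\zeta)A'\bigr)^{-1}
 =\tfrac12\bigl(I+(I+A')(sI-A')^{-1}\bigr)
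\]
bounds the left side by $h^{O(1)}$ on the closed unit disk. The matrix being inverted is affine in $\zeta$, with coefficients of norm $h^{O(1)}$. A Neumann series extends the bound, up to a factor of two, to a disk of radius $1+h^{-c_1}$ for an absolute constant $c_1$.

Every function $G$ in the lemma is built by a bounded number of sums and products from these inverses, the factor $1+\zeta$, and constant matrices of norm $h^{O(1)}$. Cauchy's estimate gives
\[
 \|G_{(k)}\|\le h^{O(1)}(1+h^{-c_1})^{-k}.
\]
Summing with weights $1+k$ completes the proof. \qed

\section{Proof of Lemma~\ref{lem:access}}
Succinct sparse matrices are accessible by \cite[Lemma~48]{gslw}. These include identities and the coordinate selections used to arrange and extract blocks.

For the Riccati solutions, we use the construction in the proof of \cite[Theorem~2]{sl}, which implements \cite[Theorem~3.5]{wang}. Under the succinct LQR promises, it uniformly produces a block encoding of the stabilizing solution with normalization $O(h^{18})$ and any prescribed error $\eta$. Its cost is polynomial in the input length, $h$, and $1/\eta$. Apply it to $(A,B_2,C_1)$ and $(A^\T,C_2^\T,B_1^\T)$ with identity control weights.

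The operations in the first item follow from the linear-combination and product constructions \cite[Lemmas~52--53]{gslw}. They increase errors, normalizations, and circuit sizes by polynomial factors.

The remaining operations are singular value transformations. If the nonzero singular values of $S$ are at least $\sigma_0$, then $S^+$ is the transform of $S^\T$ by the odd function $\sigma/\max\{\sigma^2,\sigma_0^2\}$. The matrix $\varphi(S^\T S)$ is the transform of $S$ by the even function $\varphi(\sigma^2)$.

Let $\alpha$ be the normalization of $S$. On $[-\alpha,\alpha]$, both functions have polynomial bounds and polynomial Lipschitz constants. By Jackson's theorem, each is approximated within $\eta/3$ by a computable polynomial of the same parity and of degree $d_0=(h/(\eps\eta))^{O(1)}$. The bound on this polynomial does not depend on $\eta$. After division by a constant multiple of that bound, it is implemented with $O(d_0)$ calls to the encoding of $S$ \cite[Corollary~18]{gslw}. The required phases are computable in classical polynomial time \cite{haah}.

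An error $\eta'$ in the encoding of $S$ changes the normalized output by $O(d_0\sqrt{\eta'/\alpha})$ \cite[Lemma~22]{gslw}. It therefore suffices to make $\eta'$ and the error of each elementary gate a sufficiently high fixed power of $\eps\eta/h$. \qed

\begin{thebibliography}{99}
\bibitem{dgkf} J.~C. Doyle, K.~Glover, P.~P. Khargonekar, and B.~A. Francis, ``State-space solutions to standard $H_2$ and $H_\infty$ control problems,'' \emph{IEEE Trans. Autom. Control}, vol.~34, no.~8, 1989.
\bibitem{gahinet} P.~Gahinet and P.~Apkarian, ``A linear matrix inequality approach to $H_\infty$ control,'' \emph{Int. J. Robust Nonlinear Control}, vol.~4, 1994.
\bibitem{glover} K.~Glover and D.~McFarlane, ``Robust stabilization of normalized coprime factor plant descriptions with $H_\infty$-bounded uncertainty,'' \emph{IEEE Trans. Autom. Control}, vol.~34, no.~8, 1989.
\bibitem{lidstrom} C.~Lidstr\"om and A.~Rantzer, ``Optimal $H_\infty$ state feedback for systems with symmetric and Hurwitz state matrix,'' in \emph{Proc. American Control Conference}, 2016.
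\bibitem{bergeling} C.~Bergeling, R.~Pates, and A.~Rantzer, ``H-infinity optimal control for systems with a bottleneck frequency,'' \emph{IEEE Trans. Autom. Control}, vol.~66, 2021.
\bibitem{clayton} C.~Clayton, J.~Leng, G.~Yang, Y.-L. Qiao, M.~C. Lin, and X.~Wu, ``Differentiable quantum computing for large-scale linear control,'' in \emph{Advances in Neural Information Processing Systems}, 2024.
\bibitem{wang} J.~Wang, Y.~Wang, B.~Li, J.-P. Liu, and Z.~Ji, ``Near-optimal quantum algorithm and complexity analysis for Riccati problems,'' arXiv:2609.37207, 2026.
\bibitem{huang} X.~Huang, C.~\'Alvarez Yuste, N.~Guseynov, N.~Liu, and J.~Gonz\'alez-Conde, ``Quantum algorithms for optimal control: Large-scale finite-horizon linear-quadratic regulation,'' arXiv:2610.26843, 2026.
\bibitem{sl} M.~Serry and J.~Liu, ``Succinct infinite-horizon Lyapunov and LQR value problems are BQP-complete,'' arXiv:2611.12757, 2026.
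\bibitem{zdg} K.~Zhou, J.~C. Doyle, and K.~Glover, \emph{Robust and Optimal Control}. Prentice Hall, 1996.
\bibitem{arveson} W.~Arveson, ``Interpolation problems in nest algebras,'' \emph{J. Funct. Anal.}, vol.~20, 1975.
\bibitem{dym} H.~Dym and I.~Gohberg, ``Extensions of band matrices with band inverses,'' \emph{Linear Algebra Appl.}, vol.~36, 1981.
\bibitem{feintuch} A.~Feintuch and B.~A. Francis, ``Uniformly optimal control of linear feedback systems,'' \emph{Automatica}, vol.~21, 1985.
\bibitem{shamma} J.~S. Shamma and M.~A. Dahleh, ``Time-varying versus time-invariant compensation for rejection of persistent bounded disturbances and robust stabilization,'' \emph{IEEE Trans. Autom. Control}, vol.~36, 1991.
\bibitem{olson} M.~P. Olson, ``The selfadjoint operators of a von Neumann algebra form a conditionally complete lattice,'' \emph{Proc. Amer. Math. Soc.}, vol.~28, 1971.
\bibitem{ksv} A.~Yu. Kitaev, A.~H. Shen, and M.~N. Vyalyi, \emph{Classical and Quantum Computation}. American Mathematical Society, 2002.
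\bibitem{biamonte} J.~D. Biamonte and P.~J. Love, ``Realizable Hamiltonians for universal adiabatic quantum computers,'' \emph{Phys. Rev. A}, vol.~78, 012352, 2008.
\bibitem{lauritzen} S.~L. Lauritzen, \emph{Graphical Models}. Oxford University Press, 1996.
\bibitem{bbbv} C.~H. Bennett, E.~Bernstein, G.~Brassard, and U.~Vazirani, ``Strengths and weaknesses of quantum computing,'' \emph{SIAM J. Comput.}, vol.~26, no.~5, 1997.
\bibitem{gslw} A.~Gily\'en, Y.~Su, G.~H. Low, and N.~Wiebe, ``Quantum singular value transformation and beyond: Exponential improvements for quantum matrix arithmetics,'' in \emph{Proc. STOC}, 2019. Numbering follows arXiv:1806.01838.
\bibitem{haah} J.~Haah, ``Product decomposition of periodic functions in quantum signal processing,'' \emph{Quantum}, vol.~3, 190, 2019.
\end{thebibliography}

\end{document}
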